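# A Single Trial of the Contraction Algorithm, and the Sharpness of Connectivity Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** One trial of Karger's Contraction Algorithm may have only about an $n^{-2}$ chance of returning a min-cut. We ask what it returns the rest of the time. In every connected, weighted, undirected graph on $n$ vertices, the expected weight of the returned cut is at most $2^{O(\log^* n)}\log n$ times the min-cut, and at most $2^{O(\log^* n)}$ times the average weighted degree. The entropy of the returned cut is at most $2^{O(\log^* n)}\log n$. Each bound is tight up to the factor $2^{O(\log^* n)}$. The analysis also shows that, up to the same factor, no graph has a sharper connectivity threshold than the complete graph.

## 1 Introduction

Let $G$ be a connected undirected graph with $n$ vertices, positive edge weights of total $m$, and min-cut $c$. A *trial* of the Contraction Algorithm [Kar93] contracts random edges, chosen in proportion to their weights, until two vertices remain. It returns the cut between them.

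The usual analysis fixes a small cut and bounds from below the chance that it is returned. This can account for as little as an $n^{-2}$ fraction of the outcomes. Here we study the whole output distribution. How heavy is the returned cut, and over how many cuts is the distribution really spread?

**1.1 Previous Work.** Karger [Kar93] proved that each min-cut is returned with probability at least $\binom n2^{-1}$, and that $O(n^{2\alpha})$ cuts have weight at most $\alpha c$. Survival probabilities of fixed cuts were studied further by Karger and Stein [KS96], Harris and Srinivasan [HS18], and Gupta, Harris, Lee and Li [GHLL22]. Jenner, Fita Sanmartín and Hamprecht [JFH21] study extensions of the algorithm to other cut problems.

The closest statement about a single trial is Theorem 5.1 of [Kar93]. It implies that, with constant probability, the best of *all* metavertices formed during a trial gives a cut of weight $O(c\log n)$. It does not bound the cut that the trial returns. We know of no earlier study of the expected weight or the entropy of that cut.

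Our questions are tied to network reliability. If edges fail with probability $p$, and $p^c\le n^{-2-\Omega(1)}$, then cut counting shows that heavy cuts rarely fail [Kar99]. Harris and Srinivasan remark that it is unclear how to restrict attention to small cuts once $p^c\ge n^{-2+\Omega(1)}$. A trial may well end in this second range. There, the sampling lemmas of [Kar93, KKT95] still bound the weight left between components, but with a factor of about $n$ where we need about $\log n$.

Margulis [Mar74] showed that graphs with large min-cuts have sharp connectivity thresholds. Our bound goes the other way: it limits how sharp the threshold can be.

**1.2 New Results.** Throughout, $L$ denotes a quantity of the form
$$L=2^{O(\log^* n)}\log n,$$
where $\log^*$ is the iterated logarithm. The constant is absolute but may change between statements. Figure 1 lists the results.

| quantity | every connected weighted graph | example |
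|---|---|---|
| expected output weight divided by $c$ | at most $L$ | about $2\ln n$ (cycle with a light pendant edge) |
| expected output weight divided by average degree | at most $2^{O(\log^* n)}$ | $1$ (cycle) |
| entropy of the output | at most $L$ | $\ln\binom n2$ (cycle) |
| relative width of the connectivity threshold | $\Omega(1/L)$ | $\Theta(1/\log n)$ (complete graph) |

*Figure 1: New Bounds and Nearly Matching Examples*

For instance, on an unweighted graph of bounded average degree, the returned cut has $2^{O(\log^* n)}$ edges in expectation. These results describe the algorithm and do not speed up the search for min-cuts, which already takes near-linear time [Kar00].

Sections 2 and 3 view a trial as a percolation process. Section 4 is the heart of the paper. It shows that in a well-connected graph, once the number of components is falling slowly, it cannot later collapse. Section 5 turns this into a bound for all graphs. Sections 6, 7 and 8 apply the bound to the output of a trial, to reliability, and to multi-way cuts. We have not been able to remove the factor $2^{O(\log^* n)}$.

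## 2 The Contraction Process

As in [Kar93], give each edge $e$ an independent exponential score of rate $w_e$. The edge is *open* at time $t$ if its score is at most $t$, and *closed* otherwise. The components of the open edges are *clusters*. Let $T$ be the first time at which there is one cluster. A trial returns the cut between the two clusters present just before $T$. Call its weight $W$.

Let $k_t$ be the number of clusters at time $t$, and let $M_t$ be the total weight of edges joining different clusters. Put
$$\kappa(t)=E[k_t],\qquad \mu(t)=E[M_t],\qquad Z(t)=\Pr[k_t=1].$$
These definitions also apply to disconnected graphs. We allow parallel edges and discard loops.

Clusters merge at rate $M_t$, so $\kappa'=-\mu$. Since $\mu$ is nonincreasing,
$$t\mu(t)\le n. \tag{1}$$

For a vertex set $S$, write $\delta S$ for the set of edges leaving $S$, and $d(S)$ for their weight.

**LEMMA 2.1.** *Let $I=ne^{-2tm/n}$. Then $\kappa(t)\ge I$, and $\Pr[k_t<r]\le (en)^{r-1}e^{-I}$ for every integer $r\ge2$.*

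*Proof.* The expected number of isolated vertices is $\sum_v e^{-td(v)}$, which is at least $I$ by convexity.

Suppose there are fewer than $r$ clusters, and root an open spanning tree in each. Then outside some set of $\min(n,r-1)$ vertices, every vertex can be assigned its own open incident edge. For a fixed exceptional set, the van den Berg–Kesten inequality [vdBK85] bounds the probability of this by $\prod(1-e^{-td(v)})\le e^{r-1-I}$. There are at most $n^{r-1}$ exceptional sets. ∎

## 3 Clusters and Closed Cuts

All of $\delta S$ is closed exactly when $S$ is a union of clusters. We may therefore define
$$F(t)=\ln E\big[2^{k_t-1}\big]=\ln\Big(\tfrac12\sum_{S\subseteq V}e^{-td(S)}\Big).$$
Markov's inequality gives $\Pr[k_t-1\ge x]\le e^{F(t)}2^{-x}$. Hence for fixed $j$,
$$E[k_t^j]=O\big((1+F(t))^j\big). \tag{2}$$

We need a converse, saying that a large $F$ forces many clusters. A comparison of this kind for very reliable graphs is Proposition 3.5 of [HS18]. Our proof uses the standard coupling of the Ising and random-cluster models [FK72, ES88].

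**LEMMA 3.1.** *In every weighted graph, $F(t)=O(\kappa(t))$. Also, for an absolute constant $\gamma>0$ and each fixed $r\ge2$, we have $\Pr[k_t<r]=O(e^{-\gamma F(t)})$.*

*Proof.* Split edges into parallel copies so that each is open with probability $p_e\le\frac12$. Let $P$ be the law of the set of open edges, and let $F=F(t)$.

Draw an edge set $\omega$ from the tilted law $\rho(\omega)P(\omega)$, where $\rho=2^{k-1}e^{-F}$ and $k$ counts the clusters of $\omega$. Then let $S$ be a uniformly random union of these clusters. Given $S$, the edges of $\delta S$ are closed, and the others are open independently with probabilities $p_e$.

Reveal the edges of $\omega$ in a fixed order. Let $x_e\le\frac12$ be the probability that $e\in\delta S$, given the earlier edges. Given those edges, $e$ is open with probability $q_e=p_e(1-x_e)$. Thus $\rho=\prod_e z_e$, where $z_e=q_e/p_e$ if $e$ is open, and $z_e=e^{u_e}$ if $e$ is closed, with
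$$u_e=\ln\frac{1-q_e}{1-p_e}\ge0.$$

Now give each closed edge an independent second chance to open, with probability $1-e^{-u_e}$. Whatever happened to the earlier edges, $e$ ends up closed with probability $1-p_e$. So the final edge set has law $P$. We will show that the second chances usually leave many clusters.

Put $\Delta=\sum_e p_ex_e^2$ and $\rho_S=\prod_{e\notin\delta S}z_e$. We claim that each of
$$\rho^{-1},\qquad \rho^{-1/2}e^{\Delta/8},\qquad \rho_S^{-1}e^{-4\Delta}$$
has expectation at most 1. For the first this is immediate. For the second, the mean of $z_e^{-1/2}$ given the earlier edges is
$$\sqrt{p_eq_e}+\sqrt{(1-p_e)(1-q_e)}\le 1-\tfrac12(\sqrt{p_e}-\sqrt{q_e})^2\le1-p_ex_e^2/8 .$$
For the third, condition also on $S$. If $e\notin\delta S$, the mean of $z_e^{-1}$ is
$$1+\frac{(p_e-q_e)^2}{q_e(1-q_e)}\le1+4p_ex_e^2 .$$
Multiplying along the edge order proves the claim.

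Each of the three variables therefore exceeds $e^{F/2}$ with probability at most $e^{-F/2}$. If the first does not, then $k\ge F/2$. If the second does not, then $\Delta\le4k\ln2$. If neither the second nor the third does, then
$$u(\delta S)=\ln\rho-\ln\rho_S\le k\ln 2+4\Delta\le12k .$$

Let $h$ be the total $u$-weight of the edges between clusters of $\omega$. Given $\omega$, the variable $u(\delta S)$ lies in $[0,h]$ and has mean $h/2$. So it is at least $h/4$ with probability at least $\frac13$. It follows that, with probability at least $1-7e^{-F/2}$,
$$k\ge F/2\quad\text{and}\quad h\le48k .$$

On this event, apply Lemma 2.1 at time 1 to the graph whose vertices are the $k$ clusters and whose weights are $u$. There $I\ge e^{-96}k$. We obtain
$$\kappa(t)\ge(1-7e^{-F/2})e^{-96}F/2,$$
$$\Pr[k_t<r]\le7e^{-F/2}+\max_{k\ge F/2}(ek)^{r-1}\exp(-e^{-96}k).$$
Since also $\kappa(t)\ge1$, both statements follow. ∎

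## 4 Slow Decay Stays Slow

The ratio $\mu/\kappa$ is the rate at which $\ln\kappa$ falls. Its average over a unit of time is at most $\ln n$. The danger is that it may be far larger at the end of the process. The next lemma limits this.

In this section and the next, $\ell=\ln n$ and $n$ exceeds a suitable absolute constant.

**LEMMA 4.1.** *Let $G$ have at most $n$ vertices and min-cut at least $\ell/8$. Suppose $\frac14\le t\le1$ and $\mu(t)\le17\ell\,\kappa(t)$. Then for all $u\ge0$,*
$$\kappa(t+u)\ge e^{-17\ell u}\,\kappa(t)/\ell^{O(1)} .$$

The two rates must be equal for the lemma to be useful. Counting only the clusters that remain untouched would double the rate, because each edge meets two clusters.

The idea is easiest to see when a typical cluster's boundary cuts two long paths. Suppose the paths have closed edges with probabilities $\alpha_1$ and $\alpha_2$. Both are cut with probability $\alpha_1\alpha_2$. But path $i$ has *two* closed edges with probability about $\alpha_i^2$, and this isolates a segment with a small boundary. Since $\alpha_1\alpha_2\le\alpha_1^2+\alpha_2^2$, small cuts are about as plentiful as complicated ones. We look for substitutes for these paths in an arbitrary graph.

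The proof occupies the rest of the section. Write $\kappa=\kappa(t)$. We may assume $\kappa\ge10$, since $\kappa(t+u)\ge1$.

**4.1 Ordering the Vertices.** We begin with a tree packing, as in [Kar00]. By the theorem of Nash-Williams and Tutte [NW61, Tut61], a graph with min-cut $c$ has a random spanning tree that contains each edge $e$ with probability at most $2w_e/c$. So some fixed spanning tree has, in expectation, at most $2\mu(t)/c=O(\kappa)$ edges between clusters at time $t$.

List the vertices in depth-first order of this tree. Intervals will refer to this order. A pair of consecutive vertices is a *link*. A *break* of a set $S$ is a link with exactly one end in $S$, and a *run* of $S$ is a maximal interval inside $S$.

A depth-first traversal uses each tree edge twice, so $O(\kappa)$ links join different clusters in expectation. Call a cluster $X\ne V$ *good* if it has at most $J$ breaks and $d(X)\le J\ell$. By Markov's inequality, we can fix an absolute constant $J$ for which the expected number of good clusters is at least $\kappa/2-1\ge2\kappa/5$.

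Join two runs of a set if the edges between them weigh at least 1. Call the set *cohesive* if this graph on its runs is connected. We trim each good cluster $X$ by a fixed rule. Start with $S=X$. While $S$ or $V\setminus S$ is not cohesive, replace $S$ by the union of the runs in one component of that side.

Each step leaves a proper, nonempty subset of the breaks, so there are at most $J$ steps. The final set $S(X)$ has three properties:

* Both it and its complement are cohesive.
* Its breaks are breaks of $X$.
* Each edge of $\delta S(X)\setminus\delta X$ joins one of $O(1)$ pairs of intervals, and the edges joining each pair weigh less than 1 in total.

Let the *mass* of $S$ be the expected number of good clusters $X$ with $S(X)=S$. Let $\mathcal S$ be the family of sets of positive mass. Its total mass is at least $2\kappa/5$. Each member has at most $J$ breaks and has $d(S)=O(\ell)$.

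We will twice use the following partition. Given an edge set $A$, a greedy scan divides $V$ into $O(w(A)+1)$ intervals, each of which either is a single vertex or meets edges of $A$ of total weight at most 1. Call these the *brackets* of $A$.

**LEMMA 4.2.** *Let $f$ be a link and $A$ an edge set of weight $O(\ell)$. The sets $S\in\mathcal S$ with break $f$ and with $A\subseteq\delta S$ have total mass at most $\ell^{O(1)}e^{-tw(A)}$.*

*Proof.* At most two clusters have break $f$. If one of them yields such an $S$, then all open edges of $A$ run between $O(1)$ pairs of intervals, each pair joined by weight less than 1.

Enlarge each of these intervals to the union of the brackets of $A$ that it meets. The weight of $A$ between each pair is now less than 5. There are $\ell^{O(1)}$ choices of enlarged intervals. For each choice, the rest of $A$ is closed with probability $O(e^{-tw(A)})$. ∎

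**4.2 A Hierarchy of Regions.** We use the cut form of Räcke's decomposition theorem.

**THEOREM 4.1** ([Räc02]; see also [HHR03])**.** *Every connected weighted graph on at most $n$ vertices has a rooted tree of vertex sets, of height $O(\log n)$, with the following properties. The root is $V$, the leaves are the singletons, and the children of each internal node partition it. For every $S\subseteq V$, the coloring of the leaves by membership in $S$ extends to a two-coloring of the tree in which the nodes colored differently from their parents have total cut weight at most $(\log n)^{O(1)}d(S)$.*

We may assume each internal node has at least two children, so there are at most $2n$ nodes.

Apply the theorem to $G$ with a unit-weight edge added for every link. For $S\in\mathcal S$, call the nodes colored differently from their parents *marked*. Their total cut weight in the augmented graph is at most some $\Lambda=\ell^{O(1)}$ independent of $S$. Each has cut weight at least 1, so at most $\Lambda$ nodes are marked.

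A *region* is a node of augmented cut weight at most $\Lambda$. The root and all marked nodes are regions. From now on, the *children* of a region are the maximal regions properly inside it. They need not cover it, and there may be very many of them. The next lemma restricts which children one set can involve.

**LEMMA 4.3.** *On the children of each region $R$ there is a symmetric, reflexive relation, called closeness, in which each child is close to $\ell^{O(1)}$ others, and for which the following holds. Every $S\in\mathcal S$ has a side $Y\in\{S,V\setminus S\}$ such that $Y\cap R$ is covered by children of $R$, and any two children meeting $Y$ are close.*

*Proof.* The *units* of $R$ are its children, together with $V\setminus R$ if that is nonempty. Each unit has augmented cut weight at most $\Lambda$, and hence at most $\Lambda+1$ runs. List the runs of all units from left to right, and put $\Lambda'=(\Lambda+1)^2$.

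Call two units adjacent if they have runs within $\Lambda'$ places of each other in the list, or if the edges between them weigh at least $1/\Lambda'$. Each unit is adjacent to $\ell^{O(1)}$ others. Call two children close if their distance under this adjacency is at most $2J$.

Given $S$, let $Y$ be the side whose color differs from that of $R$. The tree path from $R$ down to any vertex of $Y\cap R$ contains a marked node below $R$. So that vertex lies in a child containing a marked node. Thus $Y$ is covered by at most $\Lambda+1$ units, which have at most $\Lambda'$ runs in all.

It follows that two distinct units meeting the same run of $Y$ are adjacent. If two runs of $Y$ are joined by weight at least 1, then by averaging they meet units that are equal or adjacent. Since $Y$ is cohesive and has at most $J$ runs, all units meeting $Y$ are within distance $2J$ of each other. ∎

**4.3 Simple Sets and Rich Sets.** Fix a region $R$ and a set $S\in\mathcal S$. The *trace* of $S$ is $S\cap R$. An *inner break* is a break with both ends in $R$. Let $d_R(S)$ be the weight of the edges of $\delta S$ with both ends in $R$. The trace determines both the inner breaks and these edges.

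Take the brackets of $\delta R$, refined so that the first vertex of each run of $R$ is a bracket by itself. The *type* of $S$ at $R$ records two things:

* the integer $a=\lceil d_R(S)\rceil$;
* for each bracket, whether it is inside $S$, outside $S$, or split by $S$.

Since $S$ has at most $J$ breaks, there are $\ell^{O(1)}$ types at $R$. The type and the inner breaks determine the trace.

If $S$ and $S'$ have the same type, they differ only in split brackets. There are at most $J$ of these, and each meets weight at most 1 of $\delta R$. Hence
$$d\big((S\triangle S')\cap R\big)\le2a+J. \tag{3}$$

We make the next three definitions together, working upward from the smallest regions.

* $S$ is *simple at $R$* if it has an inner break at $R$, is simple at every child where it has an inner break, and is rich at no more than one child.
* A *class* at $R$ is the set of traces of all members of $\mathcal S$ that are simple at $R$ and have one given type.
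* $S$ is *rich at $R$* if it is simple at $R$ and its class contains at least four traces.

Regions at which $S$ is rich will play the part of the long paths.

**LEMMA 4.4.** *Each link $f$ has a list $N(f)$ of $\ell^{O(1)}$ links with the following property. If $S$ is simple at $R$, then for some inner break $f$ of $S$ at $R$, all inner breaks of $S$ at $R$ lie in $N(f)$. In particular, every class has at most $n\ell^{O(1)}$ traces.*

*Proof.* Consider every region containing both ends of $f$, every child $R'$ of it containing an end of $f$, and every child $R''$ close to $R'$. Put into $N(f)$ the links leaving $R''$. Also put in the inner breaks of all traces in classes at $R''$ of size less than four. The hierarchy has height $O(\ell)$, so $|N(f)|=\ell^{O(1)}$.

Let $S$ be simple at $R$, and descend from $R$ as follows. Move to the child where $S$ is rich if there is one. Otherwise move to any child where $S$ has an inner break. When no move is possible, let $f$ be an inner break at the current region.

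Let $f'$ be any inner break at $R$. Take the last region of the descent that contains both its ends, and let $Y$ be the side given there by Lemma 4.3. The ends of $f$ and $f'$ that lie in $Y$ belong to close children $R'$ and $R''$ respectively.

If $f'$ leaves $R''$, it is in $N(f)$. Otherwise $f'$ is an inner break at $R''$, and the descent did not enter $R''$. Then $S$ is simple but not rich at $R''$, and again $f'\in N(f)$.

Finally, a trace in a class is determined by choosing $f$ and at most $J$ links from $N(f)$. ∎

**4.4 Finding Small Cuts.** We now finish the proof of Lemma 4.1. At least one of the following cases holds.

*Case 1: the sets simple at $V$ have mass at least $\kappa/5$.*

Assign each such set to the break $f$ supplied by Lemma 4.4. Each link receives $\ell^{O(1)}$ sets. By Lemma 4.2, a set $S$ has mass at most $\ell^{O(1)}e^{-td(S)}$. Since $t\ge\frac14$, the sets with $d(S)>8\ell$ have total mass at most $n\ell^{O(1)}n^{-2}\le1$. Discard them.

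For each link $f$ that still has a set, keep one set $S_f$ of greatest mass. Then
$$\sum_f e^{-(t+u)d(S_f)}\ge e^{-8\ell u}\kappa/\ell^{O(1)} .$$

Suppose $j$ of the cuts $\delta S_f$ are closed at time $t+u$. Their break sets, viewed as vectors modulo 2, span a space of dimension less than $k_{t+u}$. A basis chosen among them covers all $j$ of their links $f$, and each basis vector covers at most $J$ links. So $k_{t+u}\ge j/J$. Taking expectations proves the lemma in this case.

*Case 2: the sets not simple at $V$ have mass at least $\kappa/5$.*

Given such an $S$, take a minimal region at which $S$ has an inner break but is not simple. Then $S$ is rich at two children $R_1,R_2$ of that region. Both children meet both sides of $S$, so they are close.

For a class $\mathcal T$ whose type records the integer $a$, put
$$\alpha(\mathcal T)=|\mathcal T|e^{-ta}.$$
Fix classes $\mathcal T_1$ at $R_1$ and $\mathcal T_2$ at $R_2$, with values $\alpha_1,\alpha_2$. We bound the mass of the sets having traces in both classes in two ways.

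First, a pair of traces determines a break, and also determines cut edges inside $R_1$ and $R_2$ of total weight at least $a_1+a_2-2$. Summing Lemma 4.2 over all pairs of traces bounds the mass by $\ell^{O(1)}\alpha_1\alpha_2$.

Second, a cluster $X$ that yields such a set has breaks inside both $R_1$ and $R_2$. It therefore meets both regions, and contains an open edge of $\delta R_1$. The expected number of such edges is at most $\Lambda$, so the mass is at most $\Lambda$.

Together these bound the mass by
$$\ell^{O(1)}\min(1,\alpha_1\alpha_2)\le\ell^{O(1)}\big(\min(1,\alpha_1^2)+\min(1,\alpha_2^2)\big).$$
By Lemma 4.3, each class occurs in only $\ell^{O(1)}$ such pairs. Summing over the classes with at least four traces gives
$$\sum_{\mathcal T}\min\big(1,\alpha(\mathcal T)^2\big)\ge\kappa/\ell^{O(1)} . \tag{4}$$

There are at most $n\ell^{O(1)}$ classes. By Lemma 4.4, a class with $a>8\ell$ has $\alpha\le\ell^{O(1)}/n$. Such classes contribute at most $\ell^{O(1)}/n$ to (4), so we can discard them. Next keep only the best class at each region, and only the best depth in the hierarchy. Inequality (4) still holds, with a larger exponent, and the remaining classes lie in disjoint regions.

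We claim that each remaining class $\mathcal T$ has $\Omega(|\mathcal T|^2)$ distinct nonempty differences $D=s\triangle s'$ with $s,s'\in\mathcal T$. Call a link *popular* if it is an inner break of more than $|\mathcal T|/(4J)$ traces. At most $4J^2$ links are popular. A given trace shares an unpopular inner break with at most $|\mathcal T|/4$ traces. Since $|\mathcal T|\ge4$, at least half of all ordered pairs $(s,s')$ consist of distinct traces that share no unpopular inner break.

For such a pair, each inner break of $s$ is either popular or one of the at most $2J$ inner breaks of $D$. So $D$ determines the pair up to $O(1)$ choices. This proves the claim.

By (3), each difference has $d(D)\le2a+J\le17\ell$. Therefore
$$\sum_D e^{-(t+u)d(D)}=\Omega\big(\alpha(\mathcal T)^2e^{-17\ell u}\big).$$

Choose at most one difference in each of the disjoint regions, and take the union. Distinct choices give distinct sets, and $d$ is subadditive. Hence
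$$2e^{F(t+u)}\ge\prod_{\mathcal T}\Big(1+\Omega\big(\alpha(\mathcal T)^2e^{-17\ell u}\big)\Big).$$
Using $\ln(1+x)\ge\frac12\min(1,x)$ and (4), we get
$$F(t+u)+\ln2\ge e^{-17\ell u}\kappa/\ell^{O(1)}.$$
The left side is $O(\kappa(t+u))$ by Lemma 3.1. This proves Lemma 4.1. ∎

**COROLLARY 4.1.** *Let $G$ have at most $n$ vertices and min-cut at least $\ell/8$, and let $\tau=(\ln\ell)/\ell$. Then $\kappa(1-\tau)\le\ell^{O(1)}\kappa(1)$.*

*Proof.* The function $\ln\kappa$ takes values in $[0,\ell]$. So $\mu/\kappa\le4\ell$ at some time in $[\frac14,\frac12]$. Let $t$ be the last time in $[\frac14,1-\tau]$ at which $\mu/\kappa\le17\ell$. Then
$$\kappa(1-\tau)\le e^{-17\ell(1-\tau-t)}\kappa(t)=\ell^{17}e^{-17\ell(1-t)}\kappa(t).$$
Apply Lemma 4.1 with $u=1-t$. ∎

## 5 The Weight Between Clusters

We now remove the assumption on the min-cut. When few clusters remain, the result replaces the $n$ in (1) by $L$.

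**THEOREM 5.1.** *In every weighted graph on at most $n$ vertices, $t\mu(t)\le L\cdot E[k_t^4]$ for all $t>0$.*

*Proof.* Scale the weights so that $t=1$. Let $\beta(n)$ be the least number such that $\mu(1)\le\beta(n)E[k_1^4]$ in every weighted graph on at most $n$ vertices, connected or not. By (1), $\beta(n)\le n$. We derive a recurrence for large $n$.

*Graphs with min-cut at least $\ell/8$.* Let $k'=k_{1-\tau}$. By (2), Lemma 3.1 and Corollary 4.1, there is an absolute constant $A\ge1$ such that
$$E[k'^2]=O\big(\kappa(1-\tau)^2\big)\le\ell^AE[k_1^4].$$

Contract the clusters at time $1-\tau$, and multiply all weights by $\tau$. Call the result $G'$. The rest of the process is percolation at time 1 on $G'$, so $\tau\mu(1)=E[\mu_{G'}(1)]$.

If $k'\le\ell^A$, we bound $\mu_{G'}(1)$ using $\beta(\ell^A)$. Otherwise (1) gives $\mu_{G'}(1)\le k'\le k'^2/\ell^A$. Hence
$$\mu(1)\le\tau^{-1}\big(\beta(\ell^A)+1\big)E[k_1^4]. \tag{5}$$

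*General graphs.* We use the strong components of Benczúr and Karger [BK96]. As long as some component has a cut of weight less than $\ell/8$, remove the edges of that cut. Call the removed edges *weak* and the others *strong*. If $b$ components remain, the weak edges weigh at most $b\ell/8$. We bound the contributions of the two kinds of edges to $\mu(1)$ separately.

For the strong edges, condition on the states of the weak edges. Contract the open ones and delete the closed ones. Every component of the resulting graph is a single vertex or has min-cut at least $\ell/8$. Apply (5) to each component and add. A sum of fourth powers is at most the fourth power of the sum. So, after averaging, the strong edges contribute at most the right side of (5).

For the weak edges, condition in the same way on the strong edges. The resulting graph $G''$ has $n''\ge b$ vertices and total weight at most $n''\ell/8$. If $n''\le\sqrt n$, we use $\beta(\sqrt n)$. Otherwise Lemma 2.1 shows that $G''$ has at least $n''e^{-\ell/4}\ge n^{1/4}$ clusters in expectation. Then (1) gives $\mu_{G''}(1)\le n\le E[k_1^4\mid G'']$.

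Combining the two contributions,
$$\beta(n)\le\beta(\sqrt n)+1+\frac{\ell}{\ln\ell}\big(\beta(\ell^A)+1\big).$$
Let $g(n)=\sup_{2\le x\le n}\beta(x)/\ln x$. The recurrence yields
$$g(n)\le\tfrac12g(n)+A\,g\big((\ln n)^A\big)+O(1).$$
Two applications of $x\mapsto(\ln x)^A$ take any large $x$ below $\ln x$. Thus $g(n)=2^{O(\log^*n)}$. ∎

**COROLLARY 5.1.** *In every connected weighted graph, $t\mu(t)\le L\ln^4(2/Z(t))$ for all $t>0$.*

*Proof.* Lemma 3.1 with $r=2$ gives $1+F(t)=O(\ln(2/Z(t)))$. Combine this with (2) and Theorem 5.1. ∎

## 6 The Output of a Trial

All our bounds on the output come from the product $WT$, which does not change when the weights are scaled.

**THEOREM 6.1.** *In every connected weighted graph, $E[WT]\le L$.*

*Proof.* Choose $t_0$ with $Z(t_0)=\frac12$. The open set at time $jt$ is distributed as the union of $j$ independent copies of the open set at time $t$. Hence $1-Z(jt)\le(1-Z(t))^j$. Taking $j=\lfloor t_0/t\rfloor$ gives
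$$Z(t)=O(t/t_0)\quad\text{for }t\le t_0. \tag{6}$$
Also note that $W\le M_t$ whenever $t<T$.

*Late endings.* If $T>jt_0$, then all $j$ copies at time $t_0$ are disconnected, and $M_{jt_0}$ is at most the weight between clusters in the first copy. So outcomes with $T>t_0$ contribute at most
$$\sum_{j\ge1}(j+1)t_0\,\mu(t_0)\,2^{1-j}=O(L),$$
by Corollary 5.1.

*Early endings.* Let $t_{i+1}$ be the larger of $t_i/2$ and the time at which $Z$ equals $Z(t_i)/2$. Each step halves either $t$ or $Z$. By (6), $Z(t_i)=O(2^{-i/2})$.

The variable $M_{t_{i+1}}$ is increasing in the scores, and the event $T\le t_i$ is decreasing in them. By Harris's inequality [Har60], outcomes with $t_{i+1}<T\le t_i$ contribute at most
$$t_i\,\mu(t_{i+1})\,Z(t_i)\le2L\,Z(t_i)\ln^4\big(4/Z(t_i)\big).$$
These terms also sum to $O(L)$. ∎

**6.1 The Weight of the Output.** Let $\Phi(n)$ be the supremum of $E[WT]$ over connected weighted graphs on $n$ vertices. It determines the approximation ratio of a trial exactly.

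**THEOREM 6.2.** *For $n\ge3$, the supremum of $E[W]/c$ over connected weighted graphs on $n$ vertices equals $1+\Phi(n-1)$. It lies between $2\ln n-1$ and $L$.*

*Proof.* Fix a min-cut $C$. If the trial does not return $C$, then some $e\in C$ opens before time $T$. In that case the trial on $G/e$, run with the same scores, has the same ending time and the same output weight as the trial on $G$.

Write $T_e$ and $W_e$ for the ending time and output weight on $G/e$. They are independent of the score of $e$. Given them, that score is below $T_e$ with probability at most $w_eT_e$. Therefore
$$E[W]\le c+\sum_{e\in C}w_eE[W_eT_e]\le c\big(1+\Phi(n-1)\big).$$

Conversely, take any connected graph on $n-1$ vertices, with ending time $T'$ and output weight $W'$. Attach a new vertex by one edge of small weight $\epsilon$. Then $c=\epsilon$, and
$$E[W]=\epsilon E[e^{-\epsilon T'}]+E[W'(1-e^{-\epsilon T'})].$$
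As $\epsilon\to0$, the ratio $E[W]/c$ tends to $1+E[W'T']$. This proves the equality.

The upper bound is now Theorem 6.1. For the lower bound, use the unit-weight cycle on $n-1$ vertices. There $W'=2$, and $T'$ is the second largest of $n-1$ scores, so $E[T']=\sum_{i=2}^{n-1}1/i\ge\ln n-1$. ∎

**THEOREM 6.3.** *In every connected weighted graph, $E[W]\le2^{O(\log^*n)}\,m/n$.*

*Proof.* Let $t=(n\ln n)/(4m)$. Lemma 2.1 gives $Z(t)\le en\,e^{-\sqrt n}=O(1/n)$. Since $W\le m$ always,
$$E[W]\le E[WT]/t+mZ(t).$$
Apply Theorem 6.1. ∎

**6.2 The Entropy of the Output.** Cut counting allows $n^{\Theta(\log n)}$ cuts of weight $c\log n$. The output is concentrated on far fewer.

**THEOREM 6.4.** *In every connected weighted graph, the returned cut has entropy at most $L$.*

*Proof.* We have $\sum_Ce^{-tw(C)}\le e^{F(t)}$, where the sum is over all cuts. By nonnegativity of relative entropy, any random cut $C$ has entropy at most $tE[w(C)]+F(t)$, for every $t$.

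With $t_0$ as in the proof of Theorem 6.1, let $i$ be the random integer for which $T\le2^it_0<2T$. By (6) and the bound $\Pr[T>jt_0]\le2^{-j}$, the variable $i$ has exponentially decaying tails. So its entropy is $O(1)$.

Condition on $i$, and use the bound above with $t=2^it_0$. Since $F$ is nonincreasing, the entropy of the output is at most
$$O(1)+2E[WT]+E[F(T)].$$
By Lemma 3.1, $F(T)=O(\ln(2/Z(T)))$. The variable $Z(T)$ is uniform on $[0,1]$, so the last term is $O(1)$. Theorem 6.1 bounds the middle term. ∎

**COROLLARY 6.1.** *For every connected weighted graph and every $\epsilon\in(0,1)$, some fixed family of at most $e^{L/\epsilon}$ cuts contains the output with probability at least $1-\epsilon$.*

*Proof.* Take the cuts returned with probability at least $e^{-L/\epsilon}$. Apply Markov's inequality to the negative logarithm of the probability of the output. ∎

## 7 Network Reliability

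Suppose each edge $e$ of a network fails independently with probability $p_e\in(0,1)$. This is our process at time 1, with weights $w_e=-\ln p_e$. A cut *fails* if all its edges do. The following statement has additive error, but it needs no assumption on the min-cut.

**THEOREM 7.1.** *Suppose an $n$-vertex network stays connected with probability at least a constant $\eta>0$. For every $\epsilon\in(0,1)$ there is a family of $\exp(O_\eta(L/\epsilon))$ cuts such that, with probability at least $1-\epsilon$, no cut outside the family fails.*

*Proof.* Let $x=\mu(1)/\epsilon$, which is $O_\eta(L/\epsilon)$ by Corollary 5.1. Every failed cut has weight at most $M_1$, and $M_1\le x$ with probability at least $1-\epsilon$. At most $e^{x+F(1)}$ cuts have weight at most $x$. Finally, $F(1)=O_\eta(1)$ by Lemma 3.1. ∎

In the complete graph, $Z$ rises from $\eta$ to $1-\eta$ while $t$ grows by a factor $1+\Theta_\eta(1/\log n)$ [ER59]. No graph makes the transition much faster.

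**THEOREM 7.2.** *Fix $\eta\in(0,\frac12)$. In every connected weighted graph, if $Z(s)=\eta$ and $Z(s')=1-\eta$, then $s'/s\ge1+\Omega_\eta(1/L)$.*

*Proof.* The graph becomes connected at rate $M_t$ when two clusters remain, so $Z'(t)\le\mu(t)$. For $t\ge s$ this is $O_\eta(L/t)$ by Corollary 5.1. Integrating gives $1-2\eta=O_\eta(L\ln(s'/s))$. ∎

## 8 Multi-way Cuts

A trial stopped at $r$ vertices returns an $r$-way cut. Our analysis carries over when $r$ is fixed.

**THEOREM 8.1.** *Fix $r\ge2$. In every connected weighted graph with at least $r$ vertices, a trial stopped at $r$ vertices returns a cut whose expected weight is $O_r(L)$ times the minimum $r$-way cut.*

*Proof.* Let $T$ now be the first time with fewer than $r$ clusters. Let $W$ be the weight between clusters just before $T$, and let $Z(t)=\Pr[k_t<r]$. Lemma 3.1 and Theorem 5.1 give
$$t\mu(t)=O_r\big(L\ln^4(2/Z(t))\big).$$
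If a union of edge sets has at least $r$ clusters, then so does each of the sets. The proof of Theorem 6.1 therefore applies, with "disconnected" read as "having at least $r$ clusters". It gives $E[WT]=O_r(L)$.

Fix a minimum $r$-way cut $C$. If no edge of $C$ opens before $T$, the trial returns $C$. As in Theorem 6.2,
$$E[W]\le w(C)+\sum_{e\in C}w_eE[W_eT_e]=O_r(L)\,w(C).$$
(If $n=r$, the trial returns $C$ and the sum is omitted.) ∎

## 9 Open Questions

The main question left is whether $\Phi(n)=O(\log n)$. We expect that it is. Our extra factor comes from the polylogarithmic loss in Lemma 4.1, which forces a recursion on graphs of polylogarithmic size. If $\Phi(n)=\Theta(\log n)$, what is the best constant, and how far is the cycle from the worst case?

Theorem 6.3 concerns a trial run to the end. If the trial is stopped at $s$ vertices, is the expected remaining weight $O(ms/n)$ for every $s$? This would say that random contraction never raises the average degree by more than a constant factor in expectation.

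Our only tail bounds on $WT$ come from Markov's inequality. An exponential tail should replace the $1/\epsilon$ in Corollary 6.1 by $\log(1/\epsilon)$.

## References

[BK96] A. A. Benczúr and D. R. Karger. "Approximating s-t minimum cuts in $\tilde O(n^2)$ time". In *Proceedings of the 28th ACM Symposium on Theory of Computing*, 1996.

[ER59] P. Erdős and A. Rényi. "On random graphs I". *Publicationes Mathematicae Debrecen*, 6, 1959.

[ES88] R. G. Edwards and A. D. Sokal. "Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm". *Physical Review D*, 38, 1988.

[FK72] C. M. Fortuin and P. W. Kasteleyn. "On the random-cluster model I". *Physica*, 57, 1972.

[GHLL22] A. Gupta, D. G. Harris, E. Lee, and J. Li. "Optimal bounds for the $k$-cut problem". *Journal of the ACM*, 69(1), 2022. arXiv:2005.08301.

[Har60] T. E. Harris. "A lower bound for the critical probability in a certain percolation process". *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

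[HHR03] C. Harrelson, K. Hildrum, and S. Rao. "A polynomial-time tree decomposition to minimize congestion". In *Proceedings of the 15th ACM Symposium on Parallelism in Algorithms and Architectures*, 2003.

[HS18] D. G. Harris and A. Srinivasan. "Improved bounds and algorithms for graph cuts and network reliability". *Random Structures and Algorithms*, 52(1), 2018. arXiv:1602.08730.

[JFH21] E. Jenner, E. Fita Sanmartín, and F. A. Hamprecht. "Extensions of Karger's algorithm: why they fail in theory and how they are useful in practice". arXiv:2110.02750, 2021.

[Kar93] D. R. Karger. "Global min-cuts in $\mathcal{RNC}$, and other ramifications of a simple min-cut algorithm". In *Proceedings of the 4th ACM-SIAM Symposium on Discrete Algorithms*, 1993.

[Kar99] D. R. Karger. "A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem". *SIAM Journal on Computing*, 29(2), 1999.

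[Kar00] D. R. Karger. "Minimum cuts in near-linear time". *Journal of the ACM*, 47(1), 2000.

[KKT95] D. R. Karger, P. N. Klein, and R. E. Tarjan. "A randomized linear-time algorithm to find minimum spanning trees". *Journal of the ACM*, 42(2), 1995.

[KS96] D. R. Karger and C. Stein. "A new approach to the minimum cut problem". *Journal of the ACM*, 43(4), 1996.

[Mar74] G. A. Margulis. "Probabilistic characteristics of graphs with large connectivity". *Problemy Peredachi Informatsii*, 10(2), 1974.

[NW61] C. St. J. A. Nash-Williams. "Edge-disjoint spanning trees of finite graphs". *Journal of the London Mathematical Society*, 36, 1961.

[Räc02] H. Räcke. "Minimizing congestion in general networks". In *Proceedings of the 43rd IEEE Symposium on Foundations of Computer Science*, 2002.

[Tut61] W. T. Tutte. "On the problem of decomposing a graph into $n$ connected factors". *Journal of the London Mathematical Society*, 36, 1961.

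[vdBK85] J. van den Berg and H. Kesten. "Inequalities with applications to percolation and reliability". *Journal of Applied Probability*, 22, 1985.
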